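\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\uc}{\underline{c}}

\title{Event triggering control with worst-case optimal minimum inter-event time
under homogeneous ISS estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how large a minimum inter-event time (MIET) can be designed for
a nonlinear sample-and-hold loop that satisfies a linear growth bound and a homogeneous
ISS-Lyapunov inequality with gain $g$. We define a number $\tau^*$ by a planar
variational problem and give a triggering rule that achieves global asymptotic
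stability with any MIET below $\tau^*$, for every such loop. If $g<1/2$, then
$\tau^*=\infty$, although the sampling periods that stabilize the whole class are
bounded. If $g>1/2$, then $\tau^*$ is finite and optimal: for every larger MIET, the
class contains a smooth four-dimensional loop that no choice of sampling instants
stabilizes. For quadratic estimates, $\tau^*$ strictly exceeds the Riccati-clock
bound used in time-regularized designs. Explicit bounds and a robustness result are
also given.

\medskip\noindent\emph{Keywords:} Event-triggered control, minimum inter-event time,
maximum allowable sampling period, converse theorem, robustness.
\end{abstract}

\section{Introduction}
When a feedback loop is closed over a network, each update of the input uses
bandwidth and energy. Event-triggered control saves these resources by letting the
measured state decide when to transmit. The hardware still needs some time between two
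transmissions, so a triggering rule is useful only if its minimum inter-event time
(MIET) is large enough. In this paper we ask for the largest MIET that can be
guaranteed from the usual design data, namely a Lyapunov inequality and a growth
bound.

The static rule of Tabuada \cite{T07} keeps an input-to-state stability (ISS)
Lyapunov function decreasing at all times. Later rules ask only for a decrease at the
events, or on average \cite{WL11,HLA19,OC21}. Dynamic and integral-based rules
\cite{G15,MGM15} accumulate the right-hand side of the Lyapunov inequality, and
clock-like variables were used in \cite{PTNA11}. Borgers and Heemels \cite{BH14} showed
that arbitrarily small disturbances can destroy the MIET of several common rules. A
standard remedy is time regularization \cite{APDN16,DBH17}, which forbids events during
a fixed waiting time. That time is limited by the maximum allowable sampling period of
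Ne\v{s}i\'c, Teel and Carnevale \cite{NTC09}, which is obtained from a scalar Riccati
equation. The same equation underlies the self-triggered design in \cite{HA21}.

A designable MIET was proposed by Berneburg and Nowzari \cite{BN19} for consensus.
Chu, Huang and Sun \cite{CHS20} carried this idea to general nonlinear systems. Their
Theorem 1 asserts global convergence under a countdown rule, with a state-independent
MIET that is tuned by two parameters. The proof uses a quadratic Lyapunov estimate
and a linear growth bound, and it again leads to a Riccati equation. The resulting
MIET is bounded over all choices of the parameters.

To our knowledge, the Riccati bound is the best MIET available from such data, and it
was not known whether event triggering can guarantee more. We study loops with a
linear growth bound and a homogeneous Lyapunov estimate of gain $g$
(Assumption~\ref{A}), which includes the estimate used in \cite{CHS20}. Our
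contributions are the following.
\begin{enumerate}
\item We define a number $\tau^*$ from the data alone. One triggering rule stabilizes
every loop with these data, in any dimension, with any prescribed MIET $\tau<\tau^*$
(Theorem~\ref{T1}).
\item For $g>1/2$ and $\tau>\tau^*$, we construct a four-dimensional loop with the same
data on which every sampling sequence with MIET $\tau$ fails (Theorem~\ref{T2}). Hence
no rule can guarantee more over the class, even if it knows the model.
\item We show that $\tau^*=\infty$ exactly when $g<1/2$. Periodic sampling has a finite
limit over the class for every $g$ (Corollary~\ref{C1}).
\item For quadratic estimates, $\tau^*$ is strictly larger than the Riccati bound. For
$\dot V\le-|x|^2+g^2|e|^2$ and growth constant $L$, the large-gain value $\pi/(2Lg)$ of
\cite{NTC09} is replaced by the optimal $\sqrt3/(Lg)$ (Theorem~\ref{T3}).
\end{enumerate}
Optimality at $g=1/2$, and the endpoint $\tau=\tau^*$, are not decided here.

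Section 2 states the assumptions and reviews the known bounds. Section 3 contains the
new rule and the proof of its optimality. Section 4 treats quadratic estimates, linear
systems and disturbances. Section 5 gives numerical values, and Section 6 concludes.

\medskip\noindent\textbf{Notations.}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $K_\infty$
for the usual class of comparison functions. The plane is identified with $\C$, with
imaginary unit $\imath$. Smooth means $C^\infty$. Global asymptotic stability means
Lyapunov stability together with convergence from every initial state.

\section{Event-Triggering Mechanisms and Known Bounds}
Consider the plant $\dot x=f(x,u)$, $x\in\R^n$, with the held input $u=k(x_i)$ on
$[t_i,t_{i+1})$. Here $t_0=0$, $x_i=x(t_i)$, and $f$ and $k$ are locally Lipschitz.
With the measurement error $e=x_i-x$, the loop is
\begin{equation}\label{sys}
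\dot x=F(x,e):=f(x,k(x+e)).
\end{equation}
A sampling sequence has MIET $\tau$ if $t_{i+1}-t_i\ge\tau$ for all $i$.

\begin{assumption}\label{A}
There is a $C^1$ function $V$ with $\underline\alpha(|x|)\le V(x)\le\bar\alpha(|x|)$
for some $\underline\alpha,\bar\alpha\in K_\infty$, such that for all $x,e$
\begin{equation}\label{data}
\nabla V(x)^\top F(x,e)\le s(|x|,|e|),\qquad |F(x,e)|\le L_1|x|+L_2|e|.
\end{equation}
Here $L_1,L_2>0$. The function $s(a,b)$ is continuous on $[0,\infty)^2$, nondecreasing
in $b$, and positively homogeneous of degree $p>1$. There is a gain $g>0$ such that
$s(a,b)<0$ for $a>gb$, and $s(a,b)>0$ for $0<a<gb$.
\end{assumption}

We call $(s,L_1,L_2)$ the \emph{data}. Neither $F$ nor $V$ has to be homogeneous. The
main example is the quadratic estimate
\begin{equation}\label{quad}
s(a,b)=-a^2+2\mu ab+\nu b^2,\qquad \mu,\nu\ge0,\qquad g=\mu+\sqrt{\mu^2+\nu}>0.
\end{equation}

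\subsection{Static Mechanism}
The rule of \cite{T07} triggers before $s(|x|,|e|)$ reaches zero. For $L_1=L_2=L$, it
provides any MIET below $1/(L(1+g))$.

\subsection{Clock-Based Mechanisms}
For the estimate \eqref{quad}, these mechanisms use the function $V+\phi|e|^2$ with the
clock
\begin{equation}\label{ric}
\dot\phi=-(\mu+L_1\phi)^2-2L_2\phi-\nu .
\end{equation}
They provide any MIET below
\begin{equation}\label{tauR}
\tau_R=\int_0^\infty\frac{d\phi}{(\mu+L_1\phi)^2+2L_2\phi+\nu}<\infty .
\end{equation}
For $\mu=0$, this is the bound of \cite{NTC09,APDN16} for these data.

The proof of \cite[Theorem 1]{CHS20} uses \eqref{data} and \eqref{quad} with
$L_1=L_2=L$, $\nu=0$ and $\mu=L|M|$, after doubling $V$. Here $M$ is a positive definite
matrix. The MIET stated there can be written as
\begin{equation}\label{tau1}
\tau_1=\int_0^{\bar Z}\frac{d\phi}{b_0(1+\phi)^2+\varepsilon_0},\qquad
b_0=\frac{L^2|M|^2}{\lambda_{\min}(M)},
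\end{equation}
and its supremum over the parameters $\bar Z,\varepsilon_0>0$ is $1/b_0$. That
derivation omits the term corresponding to $2L_2\phi$ in \eqref{ric}. With this term
restored it gives at most $\tau_R$. Remark~\ref{R3} shows that the omission matters.

\section{Optimal MIET-Designable Event Triggering Control for Nonlinear Systems}
The clock \eqref{ric} treats $|x|$ and $|e|$ as unrelated signals. They are, however,
the distances from one moving point to the two fixed points $0$ and $x_i$. We keep this
geometry. We also let the rule wait for a good instant when the first permitted instant
is a bad one.

\subsection{The Triggering Rule}
For $y\in\C$, let
\[
\sigma(y)=s(|y|,|1-y|),\qquad w(y)=L_1|y|+L_2|1-y|\ge\min(L_1,L_2).
\]
The set
\[
R=\{y:\sigma(y)\ge0\}=\{y:|y|\le g|1-y|\}
\]
is a disc, a half-plane or the exterior of a disc. It is closed, contains $0$ and does
not contain $1$. We have $\sigma>0$ in its interior, except possibly at $0$.

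A \emph{test curve} is a locally Lipschitz curve $y(t)\in\C$ with $y(0)=1$ and
$|\dot y|\le w(y)$ almost everywhere. By the Gronwall inequality and the
Arzel\`a--Ascoli theorem, the test curves on a fixed compact interval form a compact
set in the uniform norm. For a test curve and $c\in\R$, put
\[
J(t)=\int_0^t\sigma(y(u))\,du,\qquad G_c(t)=J(t)+c\,(|y(t)|^p-1).
\]
Define
\begin{align}
\Phi(\tau,c)&=\sup\Big\{\min_{\tau\le t\le\ell}G_c(t):\ \ell\ge\tau,\
y\text{ a test curve on }[0,\ell],\ y(\ell)\in R\Big\},\label{Phi}\\
\tau^*&=\sup\{\tau>0:\ \Phi(\tau,c)<0\text{ for some }c\in\R\}.\label{taustar}
\end{align}
These quantities depend only on the data. Pausing at the end point $y(\ell)\in R$ does
not decrease $G_c$, so $\Phi$ is nondecreasing in $\tau$. Also
\begin{equation}\label{simple}
\Phi(\tau,c)\le\max\{G_c(\tau):\ y\text{ a test curve on }[0,\tau]\}.
\end{equation}
Since $\sigma(1)<0$, this shows that $\tau^*>0$.

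Given $0<\tau<\tau^*$, choose $c$ and $\varepsilon$ with
\begin{equation}\label{par}
\Phi(\tau,c)<-\varepsilon<0,
\end{equation}
and choose any $\bar\tau\in[\tau,\infty)$. The triggering signal after $t_i$ is
\begin{equation}\label{Z}
Z(t)=(c-\varepsilon)|x_i|^p-c|x(t)|^p-\int_{t_i}^t s(|x(u)|,|e(u)|)\,du,
\end{equation}
and the rule is
\begin{equation}\label{rule}
t_{i+1}=\inf\{t\ge t_i+\tau:\ Z(t)=0,\ \text{ or }\ Z(t)>0\text{ and }t\ge t_i+\bar\tau\}.
\end{equation}
If $Z(t_i+\tau)\ge0$, then $Z$ acts as a countdown with time-out $\bar\tau$. If
$Z(t_i+\tau)<0$, the rule holds the input until $Z$ has \emph{risen} to zero. The
integral in \eqref{Z} is as in \cite{G15,MGM15}, the enforced delay is as in
\cite{APDN16}, and asking for a decrease only at events goes back to \cite{WL11}. What
we add are the weight $c$ and the waiting phase.

\begin{theorem}\label{T1}
Let $0<\tau<\tau^*$, and let $c,\varepsilon$ satisfy \eqref{par}. For every loop
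\eqref{sys} that satisfies Assumption~\ref{A} with the given data, and every $x(0)$,
the rule \eqref{rule} generates events with $\tau\le t_{i+1}-t_i<\infty$. The origin is
globally asymptotically stable.
\end{theorem}

The proof uses the following lemma, in which $\uc=|s(1,0)|/(pL_1)$.

\begin{lemma}\label{L1}
Suppose that \eqref{par} holds. Then:
\begin{enumerate}
\item[(a)] $c>-\uc$.
\item[(b)] If a test curve has $G_c\ge-\varepsilon$ on $[\tau,t]$, with $t\ge\tau$,
then $\sigma(y(t))<0$.
\item[(c)] No test curve on $[0,\infty)$ has both $G_c\ge-\varepsilon$ on
$[\tau,\infty)$ and $\sup_t\,(\uc|y(t)|^p-J(t))<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ run along the real axis from $1$ to $0$ at speed $w(y)$, and then rest at
$0\in R$. During the motion,
\[
\dot G_{-\uc}=\sigma(y)+p\uc\,y^{p-1}w(y)\ge s(1,0)y^p+p\uc L_1y^p=0,
\]
and at rest $\dot G_{-\uc}=\sigma(0)\ge0$. Since $|y|\le1$, we have
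$G_c\ge G_{-\uc}\ge0$ for $c\le-\uc$. For such $c$ we would get $\Phi(\tau,c)\ge0$.

(b) Otherwise $y(t)\in R$, and taking $\ell=t$ in \eqref{Phi} gives
$\Phi(\tau,c)\ge-\varepsilon$.

(c) For such a curve, $J$ decreases on $[\tau,\infty)$ by (b). The second condition
then shows that $y$ is bounded and that $J$ is bounded below. So there are times
$u_l\to\infty$ with $\sigma(y(u_l))\to0$ and $y(u_l)\to y_*\in R$. Cut the curve at
$u_l$, and join it to $y_*$ by a segment run at speed $\min(L_1,L_2)$. The variation of
$G_c$ on this segment tends to zero. Hence $\Phi(\tau,c)\ge-\varepsilon$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
We first bound $V$ from below, by the available-storage argument of \cite{W72}.
Solutions of $\dot x=F(x,0)$ satisfy $|x(t)|\ge e^{-L_1t}|x(0)|$ and
$\dot V\le s(1,0)|x|^p$. Integrating over $[0,\infty)$ gives
\begin{equation}\label{Vlow}
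V(x)\ge\uc|x|^p .
\end{equation}
By Lemma~\ref{L1}(a), the function $W(x)=V(x)+c|x|^p$ satisfies $W\ge\kappa V$, where
$\kappa=\min(1,1+c/\uc)>0$.

Consider one holding interval. The solution with held input exists for all times, by
the growth bound. If $x_i=0$, it stays at zero and $t_{i+1}=t_i+\tau$. Otherwise let
$\rho=|x_i|$ and $v=x_i/\rho$, and define
\begin{equation}\label{proj}
y(t)=\rho^{-1}\big(v^\top x+\imath\,|x-(v^\top x)v|\big),\qquad x=x(t_i+t).
\end{equation}
Then $|y|=|x|/\rho$, $|1-y|=|e|/\rho$ and $|\dot y|\le|\dot x|/\rho$. So $y$ is a test
curve, and
\begin{equation}\label{link}
Z(t_i+t)=-\rho^p(G_c(t)+\varepsilon),\qquad
\uc\rho^p|y(t)|^p\le V(x(t_i+t))\le V(x_i)+\rho^pJ(t).
\end{equation}

If $Z(t_i+\tau)\ge0$, the next event occurs by $t_i+\bar\tau$. If $Z(t_i+\tau)<0$, then
$Z$ reaches zero in finite time, by \eqref{link} and Lemma~\ref{L1}(c). While the rule
waits for this, $J$ decreases, by Lemma~\ref{L1}(b). In both cases $Z\ge0$ at the event,
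before the reset. Therefore
\begin{equation}\label{dec}
W(x_{i+1})\le W(x_i)-\varepsilon|x_i|^p .
\end{equation}
In both cases we also have $J\le C_0$ up to the event, where $C_0$ is the largest value
of $J$ on test curves over $[0,\bar\tau]$. Hence, for $t\in[t_i,t_{i+1}]$,
\[
V(x(t))\le(1+C_0/\uc)\,V(x_i)\le(1+C_0/\uc)\,W(x_0)/\kappa .
\]
This proves stability. Summing \eqref{dec} gives $x_i\to0$, and the first inequality
then gives $x(t)\to0$.
\end{proof}

\begin{remark}
The rule uses neither $f$ nor $V$, and its parameters come from a planar problem
whatever the dimension $n$. For any $(\tau,c)$ that makes the right-hand side of
\eqref{simple} negative, the waiting phase never occurs if $\varepsilon$ is small.
\end{remark}

\subsection{Optimality}
Our second main result shows that $\tau^*$ cannot be increased.

\begin{theorem}\label{T2}
Let $g>1/2$ and $\tau>\tau^*$. There is a smooth, globally Lipschitz
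$f:\R^4\times\R^4\to\R^4$ such that the loop with $k(x)=x$ satisfies
Assumption~\ref{A} with the given data and has the following property. For some initial
state, every finite or infinite sampling sequence with MIET $\tau$ gives
$\inf_{t\ge0}|x(t)|>0$. The function $V$ is a power of a quadratic form, and is
quadratic when $p=2$.
\end{theorem}

One smooth vector field must defeat all choices of the sampling instants. We build it
from finitely many families of curves that are used in a fixed cyclic order.

A \emph{move} is a pair of smooth functions $y:[0,\infty)\to\C\setminus\{0\}$ and
$H:[0,\infty)\to\R$, both constant for large $t$, such that
\[
y(0)=1,\qquad H(0)=0,\qquad |\dot y|<w(y),\qquad \dot H<\sigma(y).
\]
The function $H$ will be the actual change of $V$. Suppose that $y$ has the properties
required here and is constant on $[\ell,\infty)$, with $\sigma(y(\ell))>0$. Then it can be
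completed to a move in which $H$ is arbitrarily close to $J$ on $[0,\ell]$ and
nondecreasing afterwards. Indeed, take a smooth $\dot H<\sigma(y)$ that is close to
$\sigma(y)$ on $[0,\ell]$, nonnegative after $\ell$, and zero after $\ell+1$.

\begin{lemma}\label{L2}
If $\tau>\tau^*$, then for every $c\in\R$ there is a move with
$\inf_{t\ge\tau}\,[H(t)+c(|y(t)|^p-1)]>0$.
\end{lemma}

\begin{proof}
We first show that $\Phi(\tau,c)>0$. Fix $\tau'\in(\tau^*,\tau)$, let $\eta\in(0,1)$ be
small, and put $c'=(1-\eta)c$. Since $\Phi(\tau',c')\ge0$, some test curve has
$G_{c'}\ge-\eta^2$ on $[\tau',\ell]$ and $y(\ell)\in R$. We may take $\ell$ to be the
first time $t\ge\tau'$ with $y(t)\in R$. Then $J\le J(\tau')$ on $[\tau',\ell]$, and on
this interval
\begin{equation}\label{eta}
(1-\eta)G_c=G_{c'}-\eta J\ge-\eta^2-\eta J(\tau').
\end{equation}

Suppose that $y$ avoids $R$ on $[0,\tau']$. Since $\sigma(1)<0$ and the test curves are
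equicontinuous, $J(\tau')\le-\kappa_1$, where $\kappa_1>0$ is independent of $\eta$ and
$y$. For $\eta<\kappa_1$, \eqref{eta} gives $\Phi(\tau,c)\ge\Phi(\tau',c)>0$.

Suppose instead that $y(u)\in R$ for some $u\le\tau'$. Every point of $R$ is the base of
a closed curve that obeys the speed limit, lasts at most $(\tau-\tau')/2$, and has a
positive integral of $\sigma$: go slightly into the interior of $R$ and come back. After
two short segments are added, this closed curve also serves all nearby base points, with
at least half the integral. The point $y(u)$ lies in a fixed compact subset of $R$.
Hence it is the base of such a curve with duration $h\le\tau-\tau'$ and integral at least
$\kappa_2$, where $\kappa_2>0$ is independent of $\eta$ and $y$. Insert this curve at
time $u$. Since $J(\tau')$ is uniformly bounded, \eqref{eta} shows that the new test
curve has $G_c\ge\kappa_2-O(\eta)$ on $[\tau'+h,\ell+h]$. For small $\eta$ we get
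$\Phi(\tau,c)\ge\Phi(\tau'+h,c)>0$.

It remains to regularize a curve that has a positive value in \eqref{Phi}. Append a
short segment so that $\sigma>0$ at the end point, and rest there forever. Then
$\inf_{t\ge\tau}G_c>0$. Next replace $y(t)$ by $y(\max\{0,(1-\eta)t-\eta\})$, which
creates a margin in the speed limit, and mollify. Finally add $\zeta\chi(t)$. Here $\chi$
is a smooth step from $\chi(0)=0$ to $1$, completed while the curve still equals $1$,
and $-\zeta$ is a small complex number that is not on the curve. Such numbers exist
because the curve has zero area.

If these changes are made successively small enough, the new curve is smooth, avoids
$0$, and satisfies $|\dot y|<w(y)$. It is uniformly close to the old one. After a fixed
time it rests at a point where $\sigma>0$, so that $G_c$ increases from then on. Thus
$\inf_{t\ge\tau}G_c>0$ still holds, and we complete the curve to a move as explained
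above.
\end{proof}

The next lemma turns a cycle of moves into a plant. Let $\beta$ be a smooth nondecreasing
function with $\beta(0)=0$ and $\beta=1$ on $[\tau,\infty)$. For $j\in\{1,\dots,N\}$, write
$j^+=j+1$ if $j<N$, and $N^+=1$.

\begin{lemma}\label{L3}
Let $\tau>0$, $\mathcal T\subset[\tau,\infty)$ and $N\ge2$. For $j=1,\dots,N$, let
$I_j\subset(0,\infty)$ be a nonempty compact interval, let $U_j$ be a smooth function on
$(0,\infty)$, and let $(y_j^\rho,H_j)$ be a move for each $\rho\in I_j$. Assume that
$y_j^\rho(t)$ is smooth in $(\rho,t)\in(0,\infty)\times[0,\infty)$, and that all
$y_j^\rho$ and $H_j$ are constant in $t$ after a common time $\ell\ge\tau$. Suppose that,
for $\rho\in I_j$ and $t\in\mathcal T$,
\begin{equation}\label{cycle}
\rho^+:=\rho|y_j^\rho(t)|\in I_{j^+},\qquad U_j(\rho)+\rho^pH_j(t)\ge U_{j^+}(\rho^+).
\end{equation}
Then the conclusion of Theorem~\ref{T2} holds for the sampling sequences whose
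inter-event times lie in $\mathcal T$.
\end{lemma}

\begin{proof}
We first work in coordinates $\xi=(Y,z,E)\in\C\times\R\times\R$. The coordinate $z$
records the stage and the time since the last sample. The coordinate $E$ will be $V$ up
to a constant. Let $\bar E$ be an upper bound for $U_j(\rho)+\rho^pH_j(t)$ over all $j$,
$\rho\in I_j$ and $t\ge0$. Define the disjoint, nonempty, compact sets
\[
S_j=\{\xi:\ |Y|\in I_j,\ \ |z-j|\le\tfrac14,\ \ U_j(|Y|)\le E\le\bar E\}.
\]
Choose $\lambda>0$ with $Ne^{-\lambda\tau}\le1/4$. For a sample
$\hat\xi=(\hat Y,\hat z,\hat E)\in S_j$ with $\rho=|\hat Y|$, prescribe the motion
\begin{equation}\label{motion}
\begin{aligned}
Y(t)&=\hat Y\,y_j^\rho(t),\qquad z(t)=j^++(\hat z-j^+)e^{-\lambda t},\\
E(t)&=U_j(\rho)+\rho^pH_j(t)+(\hat E-U_j(\rho))(1-\beta(t)).
\end{aligned}
\end{equation}
It starts at $\hat\xi$. By \eqref{cycle}, it lies in $S_{j^+}$ at every $t\in\mathcal T$.
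Let $\Gamma$ be the closure of the set of all pairs $(\xi(t),\hat\xi)$ with $t\ge0$ and
$\hat\xi\in\bigcup_jS_j$. This set is compact, and $Y\ne0$ on it.

The motions \eqref{motion} solve a single equation $\dot\xi=X(\xi,\hat\xi)$, with $X$
smooth near $\Gamma$. To see this, note that $\hat\xi$ determines $j$, that
$\dot z=\lambda(j^+-z)$, and that
\[
e^{-\lambda t}=\frac{z-j^+}{\hat z-j^+},\qquad|\hat z-j^+|\ge\frac34 .
\]
The derivatives $\dot Y$ and $\dot E$ vanish for $t\ge\ell$. They are therefore smooth
functions of $\hat\xi$ and of $e^{-\lambda t}\in[0,1]$, and extend smoothly to a
neighbourhood. Since $\dot E\le\rho^p\dot H_j$, the definition of a move gives
\begin{equation}\label{strict}
|\dot Y|<L_1|Y|+L_2|\hat Y-Y|,\qquad \dot E<s(|Y|,|\hat Y-Y|).
\end{equation}
These inequalities hold on all of $\Gamma$, because both sides are constant for
$t\ge\ell$.

We now make the two auxiliary coordinates small. Put $\Lambda=\uc^{2/p}$ and
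\begin{align*}
x=\Theta(\xi)&=\Big(Y,\ \delta z,\ \delta\sqrt{(E+E_0)^{2/p}-\Lambda|Y|^2-z^2}\Big),\\
V(x)&=\big(x^\top\mathrm{diag}(\Lambda,\Lambda,\delta^{-2},\delta^{-2})\,x\big)^{p/2}.
\end{align*}
The constant $E_0$ is independent of $\delta>0$. It is so large that $E+E_0$ and the
radicand exceed $1$ for all states occurring in $\Gamma$. Then $\Theta$ is a
diffeomorphism from a neighbourhood of these states onto its image, and
$V(\Theta(\xi))=E+E_0$.

Let $f_1(x,\hat x)$ be the field $X$ in the new coordinates, and let $\Gamma'$ be the image
of $\Gamma$. On $\Gamma'$, the last two components of $x$, $\hat x$ and $f_1$ are
$O(\delta)$, and $\nabla V^\top f_1=\dot E$. By \eqref{strict} and compactness, for small
$\delta$ the field $f_1$ satisfies both inequalities \eqref{data} strictly on $\Gamma'$,
with $e=\hat x-x$. Fix such a $\delta$ with $\delta^{-2}\ge\Lambda$. The inequalities then
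hold on an open neighbourhood $\Omega$ of $\Gamma'$.

The field $-L_1x$ satisfies \eqref{data} everywhere, because
\[
\nabla V(x)^\top(-L_1x)=-pL_1V(x)\le-pL_1\uc|x|^p=s(|x|,0)\le s(|x|,|e|).
\]
Take a smooth $\chi:\R^8\to[0,1]$ with compact support in $\Omega$ and $\chi=1$ on
$\Gamma'$, and set
\[
f(x,u)=\chi(x,u)f_1(x,u)-(1-\chi(x,u))L_1x,\qquad k(x)=x .
\]
This $f$ is smooth and globally Lipschitz. Both constraints \eqref{data} are convex in
$F$, so Assumption~\ref{A} holds. Start in $\Theta(S_1)$. By induction, every sample lies
in some $\Theta(S_j)$ and the state follows \eqref{motion} after it. Hence
$|x(t)|\ge\min_\Gamma|Y|>0$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We construct a cycle for Lemma~\ref{L3} with $\mathcal T=[\tau,\infty)$. Its first part
builds up a large value of $V$, without control over the final radius $|Y|$. Its second
part spends this value to bring the radius back to exactly $1$.

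\emph{Step 1: moves with a prescribed final radius.}
Since $g>1/2$, we have $\sigma(-1)=s(1,2)>0$. So there is a move
$(e^{\imath\vartheta(t)},H)$ in which $\vartheta$ increases slowly from $0$ to $\pi$. The
defining inequalities are strict and the move is eventually constant. Hence there is
$\kappa>0$ such that
\begin{equation}\label{return}
\big(r^{\beta(t)}e^{\imath\vartheta(t)},\,H(t)\big)
\end{equation}
is a move whenever $|\ln r|\le2\kappa$. Its modulus equals $r$ for all $t\ge\tau$. Put
$D=\max|H|>0$ and $C=2D/(1-e^{-p\kappa})$.

\emph{Step 2: the first part.}
The move that Lemma~\ref{L2} gives for a number $c$ is bounded. It therefore satisfies
$H(t)+c''|y(t)|^p\ge c'$ for all $t\ge\tau$ and all $c',c''$ in a neighbourhood of $c$.
Apply the Lebesgue number lemma to $[-C,C]$. We obtain numbers
$C=c_1>c_2>\dots>c_{m+1}=-C$ and moves $(y_j,H_j)$ with
\[
H_j(t)+c_{j+1}|y_j(t)|^p\ge c_j\qquad(t\ge\tau,\ 1\le j\le m).
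\]
Set $I_1=\{1\}$ and $I_{j+1}=\{\rho|y_j(t)|:\rho\in I_j,\ t\ge\tau\}$ for $j\le m$. Set
$U_j(\rho)=-c_j\rho^p$ for $j\le m+1$. Then \eqref{cycle} holds for $j\le m$.

\emph{Step 3: the second part.}
Choose an integer $q\ge1$ with $|\ln\rho|\le\kappa q$ on $I_{m+1}$, and put
\[
\psi_l(\rho)=\rho^{1-l/q}\,e^{-\kappa\min(l,\,q-l)},\qquad 0\le l\le q .
\]
Then $\psi_0(\rho)=\rho$, $\psi_q=1$, and $|\ln(\psi_{l+1}/\psi_l)|\le2\kappa$ on
$I_{m+1}$. For $l<q$, the map $\psi_l$ is a diffeomorphism of $(0,\infty)$. Let $N=m+q$.
For $j=m+1+l$ with $0\le l<q$, define
\[
I_j=\psi_l(I_{m+1}),\qquad U_j(\psi_l(\rho))=C\rho^p-D\sum_{0\le l'<l}\psi_{l'}(\rho)^p .
\]
For $l=0$ this agrees with Step 2. At the radius $\psi_l(\rho)$, use the move
\eqref{return} with $r=\psi_{l+1}(\rho)/\psi_l(\rho)$. Since $H\ge-D$, condition
\eqref{cycle} holds for $m<j<N$. For $j=N$, the new radius is $1$, and
\[
C\rho^p-D\sum_{0\le l<q}\psi_l(\rho)^p\ge C\rho^p-C\max(1,\rho^p)\ge-C=U_1(1).
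\]
So \eqref{cycle} holds for every $j$, and Lemma~\ref{L3} applies.
\end{proof}

\subsection{Freely Designable MIET}
We can now say when there is no upper limit on the MIET.

\begin{corollary}\label{C1}
For data as in Assumption~\ref{A}, the following statements hold.
\begin{enumerate}
\item[(a)] $\tau^*=\infty$ if and only if $g<1/2$.
\item[(b)] Whatever the value of $g$, for each sufficiently large $T$ some loop with these
data is not stabilized by periodic sampling with period $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $g<1/2$. On $R$ we have $|y|\le r_0:=g/(1-g)<1$. For a curve in \eqref{Phi},
consider the first $t\ge\tau$ with $y(t)\in R$. At this time
$G_c(t)\le J(\tau)-c(1-r_0^p)$ for $c>0$. Since $J(\tau)$ is uniformly bounded,
$\Phi(\tau,c)<0$ for large $c$.

If $g\ge1/2$, then $-1\in R$. Go to a point where $\sigma>0$, pause for a long time, and
then go to $-1$, arriving at time $\ell$. This gives $G_c(\ell)=J(\ell)>0$ for every $c$,
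so $\tau^*\le\ell$.

(b) Take a slow smooth curve that avoids $0$ and goes to a point $y_*$ with
$\sigma(y_*)>0$. Let it pause there, return to $1$ at time $T$, and then go back to $y_*$
and rest. For large $T$ we have $J(T)>0$, so there is a move with $y(T)=1$ and $H(T)>0$.
Apply Lemma~\ref{L3} with $\tau=T$, $\mathcal T=\{T\}$, $N=2$, $I_j=\{1\}$ and $U_j=0$.
\end{proof}

Thus, for $g<1/2$, Theorem~\ref{T1} is out of reach of any design whose MIET must itself
be a stabilizing sampling period for the class. In this small-gain range, waiting also
works for general ISS estimates and without a growth bound. Small-gain reasoning was
used for event-triggered control in \cite{LJ15}.

\begin{proposition}\label{P1}
Let $V$ be $C^1$, with $\underline\alpha(|x|)\le V(x)\le\bar\alpha(|x|)$ and
$\nabla V^\top F\le-\alpha(|x|)+\gamma(|e|)$, where all four functions are of class
$K_\infty$. Suppose that $\gamma(2r)<\alpha(r)$ for all $r>0$, and put
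$\theta(r)=\frac12\big(r+\alpha^{-1}(\gamma(2r))\big)$. Then, for every $\tau>0$, the rule
\[
t_{i+1}=\inf\{t\ge t_i+\tau:\ |x(t)|\le\theta(|x_i|)\}
\]
makes the origin of \eqref{sys} globally asymptotically stable.
\end{proposition}

\begin{proof}
With $\rho=|x_i|$ we have $\dot V\le\gamma(|x|+\rho)-\alpha(|x|)$. If $\rho=0$, the state
stays at zero. Let $\rho>0$, so that $\theta(\rho)<\rho$. The right-hand side is negative
for $\theta(\rho)\le|x|\le\rho$, because $\gamma(2\rho)<\alpha(\theta(\rho))$. It is
negative for $|x|\ge\rho$, because $\gamma(2|x|)<\alpha(|x|)$. Hence
$V\le\bar\alpha(\rho)$ during the whole hold. On the compact set
$\{V\le\bar\alpha(\rho),\ |x|\ge\theta(\rho)\}$, $\dot V$ is bounded above by a negative
constant, so $t_{i+1}<\infty$. Finally, $|x_{i+1}|\le\theta(|x_i|)$ and the continuity of
$\theta$ imply that $|x_i|$ decreases to zero.
\end{proof}

\begin{remark}
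The factor $2$ in Proposition~\ref{P1} cannot be lowered. This follows from
Theorem~\ref{T2} and Corollary~\ref{C1}(a), with $\alpha(r)=r^2$, $\gamma(r)=g^2r^2$ and
$g$ slightly larger than $1/2$.
\end{remark}

\section{Event Triggering Control with Quadratic Estimates and for Linear Systems}
We now specialize to \eqref{quad}. This covers the linear loop $\dot x=(A+BK)x+BKe$ with
$A+BK$ Hurwitz and $BK\ne0$. Indeed, let $P,Q$ be positive definite with
$(A+BK)^\top P+P(A+BK)=-Q$. Then Assumption~\ref{A} holds with
\[
V=\frac{x^\top Px}{\lambda_{\min}(Q)},\quad \mu=\frac{|PBK|}{\lambda_{\min}(Q)},\quad
\nu=0,\quad L_1=|A+BK|,\quad L_2=|BK|.
\]

\subsection{Explicit Bounds}
\begin{theorem}\label{T3}
Let $s$ be given by \eqref{quad}.
\begin{enumerate}
\item[(a)] $\tau^*>\tau_R$.
\item[(b)] If $L_1=L_2=L$, $\mu=0$ and $g\ge1$, then
\begin{equation}\label{explicit}
\tau_E:=\frac{6}{L\big(3+\sqrt{12g^2-3}\big)}\ \le\ \tau^*\ <\ \frac{\sqrt3}{Lg}.
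\end{equation}
For $0<\tau<\tau_E$, condition \eqref{par} holds with $c=0$ and any positive
$\varepsilon<\tau\big(1-L\tau-(g^2-1)L^2\tau^2/3\big)$.
\item[(c)] If $L_1=L_2=L$, $\nu=0$ and $g\ge2$, then $\tau^*<2/(Lg)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a test curve, write $a=|y|$, $b=|1-y|$ and $w=L_1a+L_2b$. Then $a+b\ge1$ and
$|\dot a|,|\dot b|\le w$.

(a) Let $\phi$ solve \eqref{ric} on $(0,\tau_R]$ with $\phi(\tau_R)=0$, and put
$\psi=\mu+L_1\phi$. Direct computation gives
\[
\sigma+\frac{d}{dt}(\phi b^2)=-(a-\psi b)^2-2\phi b\,(w-\dot b)\le0 .
\]
Since $\phi(t)\le1/(L_1^2t)$ and $b=O(t)$, we have $\phi b^2\to0$ as $t\to0$. Thus
$J(\tau_R)\le0$. This is the classical clock estimate.

Suppose that $J(\tau_R)=0$. Then $a=\psi b$ on $(0,\tau_R)$, so $a,b>0$ there, and
$\dot b=w\ge|\dot y|$ almost everywhere. Hence $y$ moves along a ray from $1$, and
$a^2=1+2\kappa b+b^2$ for a constant $\kappa\in[-1,1]$. Differentiating $a=\psi b$ gives
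$\dot a=-L_2a+mb$, where $m=2L_2\mu-L_1\nu$. Substituting this in $a\dot a=(\kappa+b)w$
gives
\[
a\,\big((m-L_1)b-L_1\kappa\big)=L_2\,(1+3\kappa b+2b^2).
\]
Letting $b\to0$ shows that $\kappa=-L_2/L_1<0$. The identity also shows that
$\sqrt{1+2\kappa b+b^2}$ is a rational function of $b$ on an interval, which forces
$\kappa^2=1$. So $\kappa=-1$, and the ray points towards the origin. Since $a>0$ before
$\tau_R$, we conclude that $|y(\tau_R)|<1$.

Consequently $J(\tau_R)<0$ on the compact set of test curves with $|y(\tau_R)|\ge1$. For
small $c>0$, these curves have $G_c(\tau_R)<0$. All other test curves have
$G_c(\tau_R)<J(\tau_R)\le0$. By compactness and equicontinuity, the right-hand side of
\eqref{simple} is negative at $\tau_R$ and at slightly larger times. Hence
$\tau^*>\tau_R$.

(b), \emph{lower bound.} Rescale time so that $L=1$ and $w=a+b$. The number $\tau_E\le1$
is the positive root of $(g^2-1)\tau^2/3=1-\tau$. Fix $\tau<\tau_E$, and let
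\[
\Psi(\theta,a,b)=\int_0^\theta\big[g^2(b+wu)^2-(a-wu)^2\big]\,du .
\]
This function satisfies $\Psi_\theta=s(a,b)+w(\Psi_b-\Psi_a)$. Along a test curve, with
$\theta=\tau-t$, we therefore have
\begin{equation}\label{ver}
\sigma+\frac{d\Psi}{dt}=\Psi_a\,(\dot a+w)+\Psi_b\,(\dot b-w).
\end{equation}
The ratio $q=b/w$ obeys $\dot q=(a\dot b-b\dot a)/w^2\le1$, so $q+\theta\le\tau<1$. It
follows that
\begin{align*}
\Psi_b&=2w\int_0^\theta\big[g^2(q+u)(1+u)+(1-q-u)u\big]\,du\ \ge0,\\
\Psi_a&=2w\int_0^\theta\big[(g^2-1)(q+u)u+q+2u-1\big]\,du\\
&\le2w\theta\Big[(g^2-1)\Big(\frac{\tau\theta}{2}-\frac{\theta^2}{6}\Big)-(1-\tau)\Big]\le0 .
\end{align*}
The last step uses $\tau\theta/2-\theta^2/6\le\tau^2/3$ for $\theta\in[0,\tau]$. So
\eqref{ver} is nonpositive, and
\[
J(\tau)\le\Psi(\tau,1,0)=-\tau\big(1-\tau-(g^2-1)\tau^2/3\big)<0 .
\]
By \eqref{simple}, this proves the lower bound and the statement on $c$ and
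$\varepsilon$.

(b), (c), \emph{upper bounds.} Again let $L=1$. Run along the unit circle at full speed,
and stop at $-1$. Then $a=1$ and $\dot b=(1+b)\sqrt{1-b^2/4}$, which exceeds $1$ for
$0<b\le\sqrt3$. Thus $b(t)>t$ for $0<t\le\sqrt3$. In case (b), take $T=\sqrt3/g$, so that
$J(T)>g^2T^3/3-T=0$. In case (c), take $T=2/g$, so that $J(T)>gT^2/2-T=0$. In both cases
$gb(T)>1$, so $y(T)$ lies in the interior of $R$. These strict inequalities persist at some
$T'<T$. Since $G_c=J$ on this curve, $\Phi(T',c)>0$ for every $c$. Hence $\tau^*\le T'<T$.
\end{proof}

\begin{remark}\label{R3}
In case (b), with $g>1$, we have $\tau_R=\arctan(\sqrt{g^2-1})/(L\sqrt{g^2-1})$. Both
bounds in \eqref{explicit} are asymptotic to $\sqrt3/(Lg)$ as $g\to\infty$, so
$\tau^*/\tau_R\to2\sqrt3/\pi$.

Case (c) concerns the data of \cite{CHS20}. If $M$ is a multiple of the identity, the
supremum of \eqref{tau1} is $1/b_0=2/(Lg)$. For $g\ge2$, large $\bar Z$ and small
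$\varepsilon_0$, we thus have $\tau_1>\tau^*$. By Theorem~\ref{T2}, such a MIET cannot be
deduced from \eqref{data} for any triggering rule.
\end{remark}

\subsection{Robustness Analysis}
Consider the perturbed loop $\dot x=F(x,e)+d(t)$, where $d$ is measurable and bounded. We
use the rule \eqref{rule} and, in addition, force an event at $t_i+\hat\tau$ if none has
occurred by then. The gradient condition below holds for quadratic $V$ when $p=2$, and in
particular for linear systems.

\begin{proposition}\label{P2}
In the setting of Theorem~\ref{T1}, suppose also that $|\nabla V(x)|\le p\bar c|x|^{p-1}$
for some $\bar c$. For every sufficiently large $\hat\tau$, the MIET is at least $\tau$ for
all disturbances, and there are $C,\lambda>0$ such that
\[
|x(t)|\le Ce^{-\lambda t}|x(0)|+C\|d\|_\infty .
\]
\end{proposition}

\begin{proof}
The MIET is enforced by the rule. We claim that there are $T\ge\bar\tau$ and $\delta>0$ with
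the following property: if $x_i\ne0$ and $\|d\|_\infty\le\delta|x_i|$, then $Z$ cannot stay
negative on $[t_i+\tau,t_i+T]$ while the input is held. Otherwise, take counterexamples with
$T_l\to\infty$ and $\delta_l\to0$. Their curves \eqref{proj} satisfy $G_c\ge-\varepsilon$ on
$[\tau,T_l]$. By \eqref{Vlow} and $V(x)\le\bar c|x|^p$, they also satisfy
\[
|\dot y|\le w(y)+\delta_l,\qquad
\uc|y(t)|^p\le\bar c+J(t)+p\bar c\,\delta_l\int_0^t|y(u)|^{p-1}du .
\]
A subsequence converges locally uniformly to a test curve on $[0,\infty)$ that contradicts
Lemma~\ref{L1}(c). This proves the claim.

Fix $\hat\tau\ge T$. The Gronwall inequality gives
\begin{equation}\label{gron}
|x(t)|\le C_1(|x_i|+\|d\|_\infty),\qquad t\in[t_i,t_{i+1}].
\end{equation}
If $\|d\|_\infty<\delta|x_i|$, the claim shows that $Z\ge0$ at the next event. Hence
\[
W(x_{i+1})\le W(x_i)-(\varepsilon-C_2\delta)|x_i|^p,
\]
where $C_2$ does not depend on $\delta\le1$. Decrease $\delta$ so that
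$C_2\delta<\varepsilon$. The function $W$ lies between two positive multiples of $|x|^p$, so
$W(x_{i+1})\le\lambda_0W(x_i)$ for some $\lambda_0\in(0,1)$. If instead
$|x_i|\le\|d\|_\infty/\delta$, then \eqref{gron} gives $W(x_{i+1})\le C_3\|d\|_\infty^p$.
Therefore
\[
W(x_i)\le\max\{\lambda_0^iW(x_0),\ C_3\|d\|_\infty^p\}.
\]
Together with \eqref{gron} and $t_{i+1}-t_i\le\hat\tau$, this proves the estimate.
\end{proof}

\section{Numerical Illustrations}
\subsection{Nonlinear systems}
The table evaluates the closed-form bounds for $s(a,b)=-a^2+g^2b^2$ and $L_1=L_2=1$. The
entries are rounded.
\begin{center}
\begin{tabular}{c|cc|cc}
$g$ & static \cite{T07} & $\tau_R$ \cite{NTC09,APDN16} & lower bound on $\tau^*$ &
upper bound on $\tau^*$\\\hline
$0.4$ & $0.714$   & $1.71$   & $\infty$ & $\infty$\\
$2$   & $0.333$   & $0.605$  & $0.618$  & $0.866$\\
$10$  & $0.0909$  & $0.148$  & $0.160$  & $0.173$\\
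$100$ & $0.00990$ & $0.0156$ & $0.0172$ & $0.0173$
\end{tabular}
\end{center}
For $g=100$, the explicit design of Theorem~\ref{T3}(b) gains about $10\%$ over $\tau_R$. It
is within $1\%$ of the best that any rule can guarantee for this class.

\subsection{Linear system}
The threshold $g=1/2$ is already visible in dimension one. Take $\dot x=-x+u$ and
$k(x)=-\kappa x$ with $\kappa>0$. With $V=x^2/(2+2\kappa)$, the estimate \eqref{quad} holds
with $\nu=0$ and $g=\kappa/(1+\kappa)$. For $\kappa<1$ we have $g<1/2$, and every MIET can be
designed. A hold of length $h$ multiplies the state by $(1+\kappa)e^{-h}-\kappa$. For
$\kappa>1$, that is $g>1/2$, this factor is below $-1$ whenever
$h>\ln\frac{\kappa+1}{\kappa-1}$, so no MIET above this value is possible.

\section{Concluding remarks}
For loops with a linear growth bound and a homogeneous ISS estimate of gain $g\ne1/2$, the
supremum of the MIETs that can be guaranteed from these data is the number $\tau^*$ in
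\eqref{taustar}. The rule \eqref{rule} attains every smaller value. The number is infinite
exactly when $g<1/2$, and for quadratic estimates it exceeds the Riccati-clock bound.

The optimality is a worst-case statement over all dimensions, with $L_1$ and $L_2$ read as
growth constants. A particular plant, or a class described by more detailed information, may
allow a larger MIET. Open questions include the converse at $g=1/2$, the converse in
dimensions below four, and an exact result for nonhomogeneous estimates.

\end{document}
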